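# Nearly Optimal Deterministic Reservoir Sampling for Count Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A reservoir holds exactly $s$ unweighted transactions from a stream, and a transaction that leaves it never returns. A random reservoir estimates item frequencies with error of order $s^{-1/2}$. Deterministic reservoirs do much better in experiments, and we determine how much better they can do in the worst case. For $m$ items, the best error that can be guaranteed on all streams and at all times is

$$\min\{\,m/s,\;\; m^{1/6}/s^{2/3},\;\; 1/\sqrt s\,\},$$

up to factors polylogarithmic in $ms$. This holds for both the maximum error and the root mean square error per item. The upper bound is attained in polynomial time, storing only the sample and counters. Our main algorithm also adapts to the data: if transactions have at most $T$ items, its error is $T^{1/6}s^{-2/3}$ up to a logarithmic factor. The lower bound allows unlimited computation, and it persists if nearly $\min\{m,s\}$ extra transactions may be stored. With $m$ extra transactions, the error drops to the offline bound $O(\sqrt m/s)$.

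## 1 Introduction

Mining algorithms for count data are often run on a sample. When the data arrive as a stream of unknown length, the standard choice is a reservoir [23]. Each new transaction is either dropped or exchanged for one already in the sample. The sample has a fixed size, needs no weights, and can be used at any moment.

Akcan, Astashyn and Brönnimann [2] proposed making these exchanges deterministically, so as to keep the item frequencies of the sample close to those of the stream. Their Deterministic Reservoir Sampling algorithm (DRS) is several times more accurate than random sampling in their experiments. However, they prove error bounds only for algorithms that never evict, and those bounds decrease as $s^{-1/2}$, like the error of a random sample. With all the data at hand, discrepancy theory gives error $O(\sqrt m/s)$ [21]. This leaves open how much of the gap can be closed by the ability to evict.

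We answer this question up to logarithmic factors. Eviction improves on $s^{-1/2}$ on every stream once $s$ is somewhat larger than $m$, but it does not reach the offline bound. The reservoir size needed for error $\varepsilon$ is

$$\widetilde\Theta\left(\min\left\{\frac m\varepsilon,\ \frac{m^{1/4}}{\varepsilon^{3/2}},\ \frac1{\varepsilon^2}\right\}\right),$$

where $\widetilde\Theta$ hides factors polylogarithmic in $m/\varepsilon$. The middle term is the geometric mean of the offline size $\sqrt m/\varepsilon$ and the random size $1/\varepsilon^2$.

Section 2 reviews earlier work. Section 3 presents the algorithms, Section 4 proves the lower bound, and Section 5 lists the remaining questions.

### Our Contributions

Write $\rho(m,s)=\min\{m/s,\ m^{1/6}s^{-2/3},\ s^{-1/2}\}$.

- We give a polynomial-time deterministic reservoir with maximum error $O(\rho(m,s)\log(2ms))$ at all times (Corollary 8).
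- We prove that every deterministic reservoir has root mean square error $\Omega(\rho(m,s)/\log^2 d)$ on some stream, at some time in $[d,2d]$. This holds for every $d$ above a constant multiple of $s$ (Theorem 10).
- We bound the error of our main algorithm by a factorization norm of the possible transactions, given in advance (Corollary 7). Up to a logarithmic factor, the error is $T^{1/6}s^{-2/3}$ for transactions of length at most $T$. It is $H^{1/3}s^{-2/3}$ for a known set system of hereditary discrepancy $H$.
- The same algorithm makes only $O(s\log(2t/s))$ replacements on $t$ transactions. The authors of [2] hoped for such logarithmic growth for DRS but did not observe it.
- We show that $m$ spare slots suffice for the offline bound (Theorem 1). The lower bound still holds with a small constant times $\min\{m,s\}/\log d$ spare slots.

## 2 Related Work

EASE [9] and the Biased-L2 and Biased-EA algorithms of [2] choose transactions by penalty functions and have $s^{-1/2}$-type guarantees. DRS [2] adds greedy eviction. Paige, Sejdinovic and Wood [18] use a related exchange rule for kernel mean embeddings. Ben-Eliezer and Yogev [8] and Alon et al. [3] show that random reservoirs retain $s^{-1/2}$-type bounds against adaptive streams. We know of no earlier bound of order $s^{-2/3}$ for reservoirs, and of no lower bound separating them polynomially from offline sampling.

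Merge-and-reduce algorithms [5, 15] come within polylogarithmic factors of the offline size. They keep buffers of differently weighted points, so they lie outside the reservoir model. Theorem 10 shows that some such relaxation is necessary.

In online vector balancing, signs are irrevocable. Randomized algorithms do very well against streams fixed in advance [4]. A deterministic algorithm can always be given a vector orthogonal to its current error, which forces square-root growth [20]. Gupta et al. [13] escape this bound by changing earlier signs in either direction, whereas a reservoir cannot recover a dropped transaction. Our lower bound starts from the orthogonal adversary of [20], and pairs coordinates of similar value as in the carpool lower bounds of [1]. The new difficulty is to control what evictions can undo.

Theorem 1 adapts the basic-solution arguments of Grinberg and Sevast'yanov [11] and of Bárány and Grinberg [7], and we claim little novelty for it. See also Tillé [22] for balanced sampling from streams, and Russo and Wei [19] for an online form of the Steinitz problem.

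Our main algorithm draws on two further ideas. Expressing a sampling error through small changes of weights is calibration in the sense of Deville and Särndal [10]. Adding a matrix term to a cost function to pay for second-order changes was suggested by volumetric regularization in online learning [14]. The matrix term used here is related to the dual of the $\gamma_2$ norm [17].

## 3 Deterministic Reservoir Algorithms

We first fix the model and treat two simple algorithms. We then present the main one, Calibrated-DRS.

### 3.1 Notation

A stream is a sequence $x_1,x_2,\ldots\in\{0,1\}^m$. Write $[t]=\{1,\ldots,t\}$, and let $\bar x_t$ be the mean of the first $t$ transactions.

A *reservoir of size $s$ with $b$ spare slots* is a deterministic online algorithm that maintains a stored set $M_t$ and a sample $S_t$. Initially $M_s=S_s=[s]$, and for $t>s$,

$$S_t\subseteq M_t\subseteq M_{t-1}\cup\{t\},\qquad |S_t|=s,\qquad |M_t|\le s+b.$$

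Unless stated otherwise $b=0$, so that $M_t=S_t$. The model places no limit on time or auxiliary memory. The error vector and the two error measures are

$$e_t=\sum_{i\in S_t}x_i-s\bar x_t,\qquad \mathrm{Dist}_\infty(t)=\frac{\|e_t\|_\infty}{s},\qquad \mathrm{RMS}(t)=\frac{\|e_t\|_2}{s\sqrt m}.$$

Thus $\mathrm{RMS}\le \mathrm{Dist}_\infty$, and $\sqrt m\cdot\mathrm{RMS}$ is the distance $\mathrm{Dist}_2$ minimized by DRS. A norm without a subscript is Euclidean.

We use two standard inequalities (see [6]). First, let $q\ge2$ and $q'=q/(q-1)$, and let $e^*$ be the gradient of $\frac12\|\cdot\|_q^2$ at $e$. Then $\|e^*\|_{q'}=\|e\|_q$, $\langle e^*,e\rangle=\|e\|_q^2$, and

$$\|e+\Delta\|_q^2\le\|e\|_q^2+2\langle e^*,\Delta\rangle+(q-1)\|\Delta\|_q^2. \tag{1}$$

Second, for $1<\nu\le2$ and Euclidean vectors $u,v$,

$$\big(\|u\|^2+(\nu-1)\|v\|^2\big)^{\nu/2}\le\tfrac12\big(\|u+v\|^\nu+\|u-v\|^\nu\big). \tag{2}$$

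For scalars, (2) is the classical two-point inequality. The vector case follows because, for fixed lengths, the right side is concave in $\langle u,v\rangle$ and so is smallest for parallel vectors.

### 3.2 Reservoirs from Basic Solutions

**Theorem 1.**

*(a) If $s>m$, there is a reservoir with $\mathrm{Dist}_\infty(t)\le m/s$ for all $t\ge s$. It takes time polynomial in $m,s,\log t$ per transaction.*

*(b) For all $s$, there is a reservoir with $m$ spare slots and $\mathrm{Dist}_\infty(t)=O(\sqrt m/s)$ for all $t\ge s$.*

*Proof.* Put $\sigma=s-m$ for (a) and $\sigma=s$ for (b). We maintain the existence of weights $w_i\in[0,1]$ on the stored transactions with

$$\sum w_i=\sigma,\qquad \sum w_ix_i=\sigma\bar x_t .$$

At time $s$, uniform weights work. At time $t$, multiply the old weights by $1-1/t$ and give $x_t$ weight $\sigma/t$. This shows that the polytope of feasible weights on $M_{t-1}\cup\{t\}$ is nonempty. Choose a vertex of it. At most $m+1$ of its coordinates lie strictly between $0$ and $1$.

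(a) If all $s+1$ weights were positive, their sum would exceed $s-m$. So one weight is zero, and we discard that transaction. Then $e_t=\sum_{i\in S_t}(1-w_i)(x_i-\bar x_t)$. The coefficients are nonnegative and sum to $m$, so $\|e_t\|_\infty\le m$.

(b) Store the transactions of positive weight. There are at most $s+m$ of them, because the fractional weights, if any, sum to a positive integer. We use the following form of Spencer's theorem [21, 16]: if $P$ has $n$ rows, at most $n$ columns and entries in $[0,1]$, then every $w$ with entries in $[0,1]$ has a $0/1$ rounding $w'$ with $\|P(w-w')\|_\infty=O(\sqrt n)$. Apply it to the fractional weights, with one row per item and a row of ones. Then change $O(\sqrt m)$ of the rounded values to make the sample size exactly $s$. □

### 3.3 The Greedy Reservoir

Sections 3.3 and 3.4 apply to real vectors. Fix $\ell\ge\max\{2,\ln s\}$ and $2\le q\le\ell$, and assume that $\|x_i-x_j\|_q\le1$ for all $i,j$.

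Consider the step at time $t>s$. Write $x=x_t$, $S=S_{t-1}$, $e=e_{t-1}$ and $\alpha=s/t$, and let $x_S$ be the mean of the sample. There are $s+1$ *options*: drop $x$, which we denote by $\xi=0$, or exchange it for some $j\in S$, which we denote by $\xi=1$. The new state $(S',e')$ satisfies

$$e'=e+\xi(x-x_j)-\alpha(x-\bar x_{t-1}). \tag{3}$$

Since $\bar x_{t-1}=x_S-e/s$, this can be written as

$$e'=(1-1/t)e+w,\qquad w=(\xi-\alpha)(x-x_S)-\xi(x_j-x_S). \tag{4}$$

To show that a good option exists, we choose one at random. We always take $\Pr[\xi=1]=\alpha$, with $j$ independent of $\xi$. Both $\|e'-e\|_q$ and $\|w\|_q$ are at most $\xi+\alpha$, and $\mathbb E(\xi+\alpha)^2\le4\alpha$.

**Lemma 2.** *Suppose each step minimizes $\|e'\|_q^2+q\xi$ to within $1/t$. Then $\|e_t\|_q^2\le5qs$ for all $t\ge s$, and at most $5s\ln(t/s)$ replacements are made by time $t$.*

*Proof.* For uniform $j$ we have $\mathbb Ew=0$. By (1) and (4), the chosen option satisfies

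$$\|e'\|_q^2+q\xi\le(1-1/t)\|e\|_q^2+\frac{4(q-1)s+qs+1}{t}\le(1-1/t)\|e\|_q^2+\frac{5qs}t.$$

Since $e_s=0$, induction gives the error bound. Summing over the steps gives the bound on replacements. □

### 3.4 Calibrated-DRS

The greedy rule looks only at the current error. Our rule also measures how easily that error could be removed by evicting some transactions slightly sooner than others.

The following informal calculation explains the exponent. Suppose the error can always be written as $\sum_{i\in S}c_ix_i+r$, with $|c_i|\lesssim\eta$ and $\|r\|\lesssim\gamma/\eta$. Biasing the evictions by the $c_i$ removes the first part in about $\eta s$ replacements. These replacements add noise of order $\sqrt{\eta s}$. The sum $\gamma/\eta+\sqrt{\eta s}$ is minimized at order $(\gamma s)^{1/3}$. The main task is to keep such a representation available on an adversarial stream.

**Assumptions.** We are given a number $\gamma\ge1$ and an $m\times m$ matrix $B$ whose rows satisfy $(\sum_j\|B_j\|^q)^{1/q}\le\gamma$. Every difference $x_i-x_j$ lies in the convex set

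$$\mathcal C=\{y:\ \|y\|_q\le1,\ \ y=Bv\text{ for some }\|v\|\le1\}.$$

**Parameters.** Set

$$p=1+\frac1\ell,\qquad \eta=288\Big(\frac{\ell\gamma^2}{s}\Big)^{1/3},\qquad K=\frac{576\,\ell\gamma}{\eta},\qquad L=2\eta s .$$

If $\eta>1/12$, we use the greedy reservoir. Otherwise $s\ge3456^3\ell\gamma^2$, and direct substitution gives

$$p\le q'\le 2,\qquad K\ge1,\qquad (12K)^2=\ell L,\qquad 576\,\ell\le L\le s. \tag{5}$$

Lemmas 4–6 concern this second case.

**The cost function.** Let $\mathcal U$ be the convex set of $(m+1)\times m$ matrices $U$ whose columns $U^1,\ldots,U^m$ satisfy $\sum_j\|U^j\|^{q'}\le1$. Denote the first row of $U$ by $\theta^{\mathsf T}$ and the remaining square block by $A$. By Hölder's inequality,

$$\|Uy\|\le1\quad(y\in\mathcal C),\qquad \operatorname{tr}(AB)\le\gamma .$$

Define

$$G_S(U)=\frac1s\sum_{\{i,j\}\subseteq S}\|U(x_i-x_j)\|^p,$$

$$F_{S,e}(U)=\langle\theta,e\rangle-\eta\, G_S(U)+\frac K\gamma\operatorname{tr}(AB),\qquad \Phi(S,e)=\max_{U\in\mathcal U}F_{S,e}(U).$$

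The function $F_{S,e}$ is concave and continuously differentiable. The function $\Phi$ is nonnegative and convex in $e$, and $\Phi(S,0)\le K$. The full cost is

$$\Psi(S,e)=\Phi(S,e)+g(e),\qquad g(e)=\exp\Big(\frac{\|e\|_q^2}{64L}-3\ell\Big).$$

```
CALIBRATED-DRS (s, B)
1: if η > 1/12 then run the rule of Lemma 2 instead
2: S ← the first s transactions
3: for each later transaction x_t do
4:     for each of the s+1 options (ξ, j) do
5:         compute (S', e') and the score Ψ(S', e') + ξK/s
6:     apply an option whose score is within 1/t of the smallest
```

Fig. 1. The Calibrated-DRS algorithm

**Theorem 3.** *Under the assumptions above, Calibrated-DRS satisfies*

$$\|e_t\|_q\le384\,(\ell^2\gamma s)^{1/3}\qquad\text{for all }t\ge s.$$

*It makes at most $s(2+12\ln(t/s))$ replacements by time $t$.*

For the next three lemmas, fix $(S,e)$ and a maximizer $U$ of $F=F_{S,e}$, with blocks $\theta$ and $A$. Abbreviate $G=G_S(U)$ and $\Phi=\Phi(S,e)$. The first lemma extracts the representation of the error.

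**Lemma 4.** *There are numbers $c_i$, $i\in S$, with $\sum c_i=0$ and $|c_i|\le2\eta$, such that $r=e-\sum c_ix_i$ and $Z=\langle\theta,e-r\rangle$ satisfy*

$$\|r\|_q\le\Phi,\qquad Z\ge0,\qquad \eta G\le Z+K.$$

*Proof.* Put $N_{ij}=\|U(x_i-x_j)\|\le1$, and let

$$c_i=\frac{\eta p}{s}\sum_{j\in S}N_{ij}^{p-2}\langle\theta,x_i-x_j\rangle,$$

omitting terms with $N_{ij}=0$. Antisymmetry gives $\sum c_i=0$. Since $|\langle\theta,x_i-x_j\rangle|\le N_{ij}$, we have $|c_i|\le2\eta$. Also,

$$Z=\frac{\eta p}s\sum_{\{i,j\}}N_{ij}^{p-2}\langle\theta,x_i-x_j\rangle^2\ge0.$$

The gradient of $F$ with respect to $\theta$ is $r$. For $\|\theta'\|_{q'}\le1$, the matrix with blocks $\theta'$ and $0$ belongs to $\mathcal U$. First-order optimality of $U$ therefore gives

$$\langle\theta',r\rangle\le\langle\nabla F(U),U\rangle=\langle\theta,e\rangle-p\eta G+\frac K\gamma\operatorname{tr}(AB)\le\Phi.$$

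Maximizing over $\theta'$ gives $\|r\|_q\le\Phi$. Taking $\theta'=\theta$ in the first inequality gives $p\eta G\le Z+K$. □

The next lemma is the reason for the block $A$. It shows that the maximizer is stable in every direction of $\mathcal C$, including directions in which the sample has no variation.

**Lemma 5.** *Let $U'\in\mathcal U$ and $\delta=F(U)-F(U')$. For every $y\in\mathcal C$,*

$$\|(U'-U)y\|\le\frac\delta8+\frac\eta{36}\|Uy\|.$$

*Proof.* Put $a=\|(U'-U)y\|$ and $N=\|Uy\|$. We may assume $a>0$. We first prove

$$\delta\ge\frac{144}\eta\cdot\frac{a^2}{N+a}. \tag{6}$$

The right side is homogeneous of degree one in $y$. So it suffices to treat $y=Bv$ with $\|v\|=1$.

Let $\bar U=(U+U')/2$, with lower block $\bar A$. Let $W=(U'-U)/2$ and $u=Wy/\|Wy\|$. For an angle $\varphi$, form $\hat U$ from $\bar U$ by replacing $\bar A$ with

$$\hat A=(I-vv^{\mathsf T})\bar A+v\Big(\cos\varphi\;v^{\mathsf T}\bar A+\frac{\sin\varphi}{\sqrt\ell}\;u^{\mathsf T}W\Big).$$

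By Cauchy–Schwarz, $\|\hat Uz\|^2\le\|\bar Uz\|^2+\|Wz\|^2/\ell$ for every vector $z$. Hence, by (2),

$$\|\hat Uz\|^\nu\le\tfrac12\big(\|Uz\|^\nu+\|U'z\|^\nu\big)\qquad(p\le\nu\le2).$$

With $\nu=q'$ and coordinate vectors $z$, this shows that $\hat U\in\mathcal U$. With $\nu=p$, it shows that $G_S(\hat U)\le\frac12(G_S(U)+G_S(U'))$.

Put $a_1=v^{\mathsf T}\bar Ay$ and $a_2=a/(2\sqrt\ell)$, and note that $|a_1|\le N+a/2$. For the best $\varphi$,

$$\operatorname{tr}(\hat AB)-\operatorname{tr}(\bar AB)=(\cos\varphi-1)a_1+a_2\sin\varphi=\sqrt{a_1^2+a_2^2}-a_1 .$$

This is at least $a_2^2/(2|a_1|+a_2)\ge a^2/(8\ell(N+a))$. Therefore

$$F(U)\ge F(\hat U)\ge F(U)-\frac\delta2+\frac K\gamma\cdot\frac{a^2}{8\ell(N+a)},$$

which is (6). Solving (6) for $a$ and using the inequality of arithmetic and geometric means gives

$$a\le\frac{\eta\delta}{144}+\sqrt{\frac{\eta\delta N}{144}}\le\frac\delta{16}+\frac\delta{16}+\frac{\eta N}{36}.\qquad\square$$

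We now choose the evicted index $j$ with probability

$$\pi_j=\frac1s\Big(1+\frac{c_j}{2\eta}\Big)\in[0,2/s].$$

These numbers sum to one. By (4),

$$\mathbb Ew=-\frac{e-r}{2\eta t}=-\frac\alpha L(e-r). \tag{7}$$

**Lemma 6.** *If $\Psi(S,e)\le12K$, then for every new transaction $x$ this random option satisfies*

$$\mathbb E\,\Phi(S',e')\le(1-1/t)\Phi+\frac{8K}t,\qquad \mathbb E\,g(e')\le(1-1/t)g(e)+\frac2t .$$

*Proof.* We treat the two terms separately.

*The term $\Phi$.* Put $\lambda=t/(t-1)\in[1,2]$, and define

$$n(z)=\frac1s\sum_{i\in S}\|U(z-x_i)\|,\qquad Q(z)=\frac1s\sum_{i\in S}\|U(z-x_i)\|^p.$$

For $N\in[0,1]$ we have $N\le3N^p+1/s$, because $\ell\ge\ln s$. So $n(z)\le3Q(z)+1/s$ for every transaction $z$.

Take any $U'\in\mathcal U$, with first row $\theta'$, and let $\delta=F(U)-F(U')$. Then

$$F_{S',e+\lambda w}(U')=\Phi-\delta+\lambda\langle\theta',w\rangle-\frac{\xi\eta}s\sum_{i\in S\setminus\{j\}}\|U'(x-x_i)\|^p+\frac{\xi\eta}s\sum_{i\in S}\|U'(x_j-x_i)\|^p .$$

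We use Lemma 5 to replace $U'$ by $U$ in the last three terms. By (4), the first of them changes by at most

$$\frac\delta2+\frac\eta{18}\big(|\xi-\alpha|\,n(x)+\xi\, n(x_j)\big).$$

The map $N\mapsto N^p$ is $2$-Lipschitz on $[0,1]$, and $\eta\le1$. So the two sums together change by at most

$$\frac\delta2+\frac\eta{18}\,\xi\big(n(x)+n(x_j)\big).$$

The terms in $\delta$ cancel. Maximizing over $U'$, we obtain

$$\begin{aligned}\Phi(S',e+\lambda w)\le{}&\Phi+\lambda\langle\theta,w\rangle-\frac{\xi\eta}s\sum_{i\in S\setminus\{j\}}\|U(x-x_i)\|^p+\xi\eta\, Q(x_j)\\&+\frac\eta{18}\Big((|\xi-\alpha|+\xi)\,n(x)+2\xi\, n(x_j)\Big).\end{aligned}$$

Now take expectations. Since $\pi_i\le1/2$ for every $i$, the negative sum contributes at most $-\alpha\eta Q(x)/2$. Since $\mathbb E(|\xi-\alpha|+\xi)\le3\alpha$, the term in $n(x)$ contributes at most $\alpha\eta Q(x)/2+\eta/(6t)$. Thus $Q(x)$ cancels, whatever $x$ is.

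We have $\mathbb EQ(x_j)\le\frac2s\sum_{i\in S}Q(x_i)=4G/s$. So the terms in $x_j$ contribute at most $16\eta G/(3t)+\eta/(9t)$. By (7) and $\eta\le1/12$, we also have $\lambda\langle\theta,\mathbb Ew\rangle\le-6Z/t$. Lemma 4 now gives

$$\mathbb E\,\Phi(S',e+\lambda w)\le\Phi+\frac{6\eta G-6Z+1}t\le\Phi+\frac{7K}t .$$

Finally, $e'=(1-1/t)(e+\lambda w)$. Convexity and $\Phi(S',0)\le K$ give the first claim.

*The term $g$.* Put $Y=\|e\|_q^2$. By (5) and $\Phi\ge0$, we have $g(e)\le12K\le s\le\exp(\ell)$. Together with Lemma 4, this gives

$$Y\le256\,\ell L,\qquad \|r\|_q^2\le(12K)^2=\ell L. \tag{8}$$

Let $\Delta=e'-e$ and $X=2\langle e^*,\Delta\rangle+q\|\Delta\|_q^2$. By (1), $\|e'\|_q^2\le Y+X$. By (4) and (7), $\mathbb E\Delta=-e/t-(\alpha/L)(e-r)$. Hence

$$\mathbb EX\le-\frac{2\alpha}L\big(Y-\sqrt Y\,\|r\|_q\big)+4q\alpha\le\frac\alpha L(5\ell L-Y).$$

Since $\|\Delta\|_q\le2$, we have $|X|\le2(\sqrt Y+q)\|\Delta\|_q$. By (5) and (8), it follows that $|X|\le64L$ and $\mathbb EX^2\le32\alpha(Y+\ell L)$. Using $\exp(z)\le1+z+z^2$ for $|z|\le1$, we obtain

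$$\mathbb E\,g(e')\le g(e)\Big(1+\frac{\alpha(11\ell L-Y)}{128L^2}\Big).$$

If $Y\ge128\ell L$, the factor is at most $1-\alpha/L\le1-1/t$. Otherwise $g(e)\le\exp(-\ell)\le1/s$, and the factor is at most $1+\alpha$. In that case $\mathbb Eg(e')\le g(e)+1/t\le(1-1/t)g(e)+2/t$. □

*Proof of Theorem 3.* If $\eta>1/12$, then $s<3456^3\ell\gamma^2$. Lemma 2 gives $\|e_t\|_q\le\sqrt{5\ell s}\le132(\ell^2\gamma s)^{1/3}$, as well as the bound on replacements.

Otherwise, write $\Psi_t=\Psi(S_t,e_t)$. Initially $\Psi_s\le K+1\le2K$. Suppose $\Psi_{t-1}\le12K$. The random option of Lemma 6 has expected replacement charge $\alpha K/s=K/t$. So the option chosen by the algorithm satisfies

$$\Psi_t+\frac{\xi K}s\le(1-1/t)\Psi_{t-1}+\frac{8K+2+K+1}t\le(1-1/t)\Psi_{t-1}+\frac{12K}t .$$

By induction, $\Psi_t\le12K$ for all $t$. As in (8), this gives

$$\|e_t\|_q\le16\sqrt{\ell L}=384(\ell^2\gamma s)^{1/3}.$$

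Summing the inequality for $\Psi_t$ over the steps, and using $\Psi_t\ge0$, bounds the number of replacements. □

### 3.5 Bounds for Count Data

**Corollary 7.** *Suppose we are given an $m\times m$ matrix $B$ with rows of norm at most $\gamma$, where $\gamma\ge1$. Suppose every difference of two transactions equals $Bv$ for some $\|v\|\le1$. Then there is a reservoir with*

$$\mathrm{Dist}_\infty(t)=O\big(\gamma^{1/3}s^{-2/3}\log^{2/3}(2ms)\big)\qquad\text{for all }t\ge s,$$

*which makes $O(s\log(2t/s))$ replacements by time $t$. For rational $B$, its time per transaction is polynomial in $m$, $s$, $\log t$ and the bit length of $B$.*

*Proof.* Take $q=\ell=2+\lceil\ln(ms)\rceil$. Divide the transactions and $B$ by $m^{1/q}<3$, and apply Theorem 3.

Each evaluation of $\Phi$ maximizes an explicit concave function over $\mathcal U$. This set lies between the Frobenius balls of radii $1/m$ and $1$. The ellipsoid method [12] therefore computes the scores to within $1/(2t)$ in the stated time. □

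Three cases are of particular interest.

- **Short transactions.** If every transaction has at most $T$ items, take $B=\lceil\sqrt{2T}\rceil I$. The error is $O(T^{1/6}s^{-2/3}\log^{2/3}(2ms))$.
- **Itemsets.** For fixed $k$, use one coordinate for each $k$-itemset. A transaction of length at most $T$ contains at most $T^k$ of them. All their supports are preserved to within $O(T^{k/6}s^{-2/3}\log^{2/3}(2ms))$.
- **Set systems.** Suppose the possible transactions are the columns of a known nonzero $0/1$ matrix $P$ of hereditary discrepancy $H$. By [17], $P=B_0V$, where the columns of $V$ have norm at most $1$ and the rows of $B_0$ have norm $O(H\log 2m)$. Taking $B=2(B_0B_0^{\mathsf T})^{1/2}$ gives error $O(H^{1/3}s^{-2/3}\log(2ms))$.

**Corollary 8.** *For all $m$ and $s$, there is a reservoir with $\mathrm{Dist}_\infty(t)=O(\rho(m,s)\log(2ms))$ on all streams and at all times $t\ge s$. It takes time polynomial in $m,s,\log t$ per transaction. Between transactions, it stores only the sample, $t$, and one counter per item.*

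*Proof.* According to which term of $\rho$ is smallest, use Theorem 1(a), Corollary 7 with $T=m$, or Lemma 2 with the scaling from Corollary 7. Each of these rules depends only on the sample, the new transaction, $t$ and $\bar x_t$. □

## 4 A Matching Lower Bound

The adversary presents transactions that are nearly orthogonal to the sum of the stored ones. Each transaction that stays in the reservoir then increases the squared error.

Evictions could spoil this. To limit them, the adversary uses some of the items as a clock that records when each transaction arrived. An accurate sample must represent every period of time correctly, so it can evict only a few transactions ahead of schedule.

### 4.1 Parameters and the stream

Let $C=10^4$, and let $c_0>0$ be a sufficiently small absolute constant. Given $d\ge128Cs$, put

$$\Lambda=\lceil\log_2 2d\rceil,\qquad m_*=\min\{m,s\},\qquad b=\lfloor c_0m_*/\Lambda\rfloor .$$

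Assume for now that $b\ge1$, and fix a reservoir with at most $b$ spare slots. Define

$$R=c_0\min\{b/\Lambda,\ (bs^2)^{1/6}\},\qquad z=\lceil R/\sqrt b\rceil,\qquad k=\lfloor m/16\rfloor .$$

Let $h$ be a power of two in $(m/(8\Lambda),\,m/(4\Lambda)]$. For small $c_0$,

$$m\le32k,\qquad 3\Lambda R\le b,\qquad \Lambda b\le k/10^5,\qquad Cz^2\le h,\qquad 4C^2z^3b\le s. \tag{9}$$

For the last two inequalities, there are two cases. If $z=1$, use $h\ge b/(8c_0)$ and $b\le c_0s$. If $z>1$, also use $z\le2c_0\min\{\sqrt b,(s/b)^{1/3}\}$.

We encode a *signed coordinate*, with values in $\{0,1,-1\}$, as the difference of two items. The error vector in signed coordinates has norm at most $\sqrt2\,\|e_t\|$. We use $\Lambda h$ signed coordinates for the clock and $4k$ for the payload, which takes at most $m$ items.

The stream begins with $d$ empty transactions. These are followed by $z$ *windows*. Each window consists of $Cz$ *cells*, and each cell of $n=\lceil bd/s\rceil$ transactions. We call these $N=Cz^2n$ transactions *active*. By (9), $N\le d$, and for $t\in[d,2d]$,

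$$b/2\le sn/t\le2b. \tag{10}$$

**The clock.** Number the cells from $0$. The clock has blocks $l=0,\ldots,\Lambda-1$, each of length $h$. In block $l$, a transaction of cell $j$ carries row $\lfloor j/2^l\rfloor$ of an $h\times h$ Hadamard matrix.

**The payload.** Let $y_t\in\{0,\pm1\}^{4k}$ be the payload of transaction $t$. Write $y(J)=\sum_{t\in J}y_t$ and $u_t=y(M_t)$.

At an active time $t$, sort the coordinates of $u_{t-1}$ and group them into $2k$ consecutive pairs. Select the $k$ pairs with the smallest differences. On each selected pair, let $y_t$ be $(1,-1)$ or $(-1,1)$, independently and uniformly at random. Set its other coordinates to zero. Thus $\|y_t\|^2=2k$.

Define the seminorm

$$|f|_t=\Big(\sum_{(i,i')\text{ selected}}(f_i-f_{i'})^2\Big)^{1/2}\le\sqrt2\,\|f\|.$$

The $2k$ differences sum to at most $2\|u_{t-1}\|$, so each selected difference is at most $2\|u_{t-1}\|/k$. Consequently,

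$$|u_{t-1}|_t\le2\|u_{t-1}\|/\sqrt k. \tag{11}$$

Also, for any $f$ determined by the past,

$$\mathbb E\big[\exp\langle f,y_t\rangle\mid\text{past}\big]\le\exp(|f|_t^2/2). \tag{12}$$

### 4.2 A favorable outcome

The algorithm decides what to keep after seeing the payloads. We therefore need estimates that hold for all of its possible choices at once.

**Lemma 9.** *With positive probability, the following statements all hold.*

1. *$\|y([t])\|^2\le16kN$ for all $t\le d+N$.*
2. *$\|y(J)\|^2\le32k|J|$ for every set $J$ of at most $6b$ active times.*
3. *Let $(t_0,t_1]$ be any window. Let $J\subseteq(d,t_0]$ have size at most $6b$, and let $I\subseteq(t_0,t_1]$ have size at least $6b$. With $f_t=u_{t_0}-y(J)+y(I\cap[t-1])$ and $0/0=0$,*
$$\sum_{t\in I}\frac{\langle f_t,y_t\rangle^2}{|f_t|_t^2}\le16\Lambda|I|.$$

*Proof.* We show that each statement fails with probability at most $1/8$.

For the first, $y([t])$ is a martingale with final second moment $2kN$. Doob's inequality gives the claim.

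For the second, fix a nonempty $J$. By (12), $\mathbb E\exp\langle a,y(J)\rangle\le\exp(|J|\,\|a\|^2)$ for every fixed $a$. Average over a centered Gaussian $a$ with covariance $1/(4|J|)$ times the identity. This gives

$$\mathbb E\exp\big(\|y(J)\|^2/(8|J|)\big)\le4^k .$$

So the bound fails for $J$ with probability at most $\exp(-2k)$. There are at most $2^{6b\Lambda}\le\exp(k)$ sets $J$.

For the third, fix the window, $J$ and $I$. Then $f_t$ is determined before $y_t$ is drawn. By (12) and the same Gaussian averaging, $\zeta_t=\langle f_t,y_t\rangle/|f_t|_t$ satisfies

$$\mathbb E[\exp(\zeta_t^2/4)\mid\text{past}]\le\sqrt2 .$$

If $|I|=i$, the failure probability is thus at most $(\sqrt2\exp(-4\Lambda))^i$. For each $i\ge6b$, there are at most $8^{\Lambda i}$ choices of the window, $J$ and $I$. Since $\Lambda\ge2$, the sum over $i$ is below $1/8$. □

### 4.3 Growth of the error

**Theorem 10.** *There is an absolute constant $c>0$ with the following property. Let $d\ge s/c$, and consider any reservoir of size $s$ for $m$ items with at most $c\min\{m,s\}/\log d$ spare slots. On some stream, at some time $t\in[d,2d]$,*

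$$\mathrm{Dist}_\infty(t)\ge\mathrm{RMS}(t)\ge\frac{c\,\rho(m,s)}{\log^2d}.$$

*Proof.* For small $c$, we have $d\ge128Cs$, and the number of spare slots is at most $b$. Note that $s\rho(m,s)=\min\{m_*,(m_*s^2)^{1/6}\}$.

Suppose first that $b=0$, so that $s\rho<\Lambda/c_0$. Present $d$ empty transactions, followed by $d$ transactions containing all the items. The target count $s(t-d)/t$ rises from $0$ to $s/2$ in steps of at most $1/4$. At some time it lies in $[1/4,3/4]$. Then $\mathrm{RMS}\ge1/(4s)$, which suffices.

Now let $b\ge1$. Then $R=\Omega(s\rho/\Lambda^2)$. Fix a stream satisfying Lemma 9. Suppose, for a contradiction, that the error vector in signed coordinates has norm at most $R\sqrt m$ throughout $[d,d+N]$.

*Step 1: the clock controls counts.* Let $P$ be a union of initial cells. We claim that for $t\in[d,d+N]$,

$$\Big|\,|S_t\cap P|-\frac st\,|P\cap[t]|\,\Big|\le b. \tag{13}$$

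Let $e^{(l)}$ be the part of the error vector in clock block $l$. By orthogonality of the Hadamard rows, the count error of any dyadic interval of $2^l$ cells is at most $\|e^{(l)}\|/\sqrt h$. The set $P$ is a disjoint union of dyadic intervals, with at most one of each length. Its count error is therefore at most

$$\sqrt{\Lambda/h}\;R\sqrt m\le3\Lambda R\le b.$$

*Step 2: the stored sum is small.* Split $u_t$ into the payload error, the target $(s/t)y([t])$, and the sum over the spare slots. By the first two statements of Lemma 9,

$$\|u_t\|\le R\sqrt m+\frac{4s}d\sqrt{kN}+\sqrt{32kb}\le12z\sqrt{bk}. \tag{14}$$

Here we used $R\le z\sqrt b$, $m\le32k$, $N\le2Cz^2bd/s$ and $d\ge128Cs$.

*Step 3: few transactions await eviction.* Fix a window $(t_0,t_1]$. For $t_0\le t\le t_1$, let $J_t$ be the set of active elements of $M_t\setminus M_{t_1}$. Let $\tau\in[d,t]$ be the last cell boundary up to time $t$.

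By (13), $M_t$ has at most $(s/t)(t-d)+2b$ active elements. At least $(s/t_1)(\tau-d)-b$ elements of $(d,\tau]$ belong to $M_{t_1}$. These also belong to $M_t$, since discarded transactions never return. Hence

$$|J_t|\le\frac st(t-\tau)+\Big(\frac st-\frac s{t_1}\Big)N+3b.$$

The first term is at most $2b$ by (10). The second is at most

$$\frac{s\cdot Czn\cdot N}{d^2}\le\frac{4C^2z^3b^2}s\le b$$

by (9). So $|J_t|\le6b$, and Lemma 9 gives

$$\|y(J_t)\|\le14\sqrt{bk}. \tag{15}$$

*Step 4: each window increases the stored sum.* Let $I=M_{t_1}\cap(t_0,t_1]$. By (10) and (13),

$$|I|\ge Czb/2-2b\ge Czb/4.$$

For $t\in I$, put $f_t=y(M_{t_1}\cap[t-1])$. This vector has two other descriptions:

$$f_t=u_{t_0}-y(J_{t_0})+y(I\cap[t-1])=u_{t-1}-y(J_{t-1}).$$

The second description, together with (11), (14) and (15), gives

$$|f_t|_t\le24z\sqrt b+14\sqrt{2bk}\le21\sqrt{bk},$$

where we used $z^2\le h/C\le8k/C$. The first description lets us apply the third statement of Lemma 9. By Cauchy–Schwarz and (9),

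$$\sum_{t\in I}|\langle f_t,y_t\rangle|\le84\,|I|\sqrt{\Lambda bk}\le k|I|/2.$$

Adding the payloads in $I$ one at a time, we obtain

$$\begin{aligned}\|u_{t_1}\|^2&=\|u_{t_0}-y(J_{t_0})\|^2+\sum_{t\in I}\big(2k+2\langle f_t,y_t\rangle\big)\\&\ge\|u_{t_0}\|^2-336\,zbk+k|I|\\&\ge\|u_{t_0}\|^2+2000\,zbk .\end{aligned}$$

After all $z$ windows, $\|u_{d+N}\|^2\ge2000z^2bk$. This contradicts (14). Hence $\mathrm{RMS}(t)>R/(\sqrt2\,s)$ at some time $t\in[d,2d]$. □

Taking $d=\Theta(s)$ shows that Corollary 8 is optimal up to factors polylogarithmic in $ms$. Larger values of $d$ show that the obstruction remains at small sampling rates, with a loss of $\log^2d$.

## 5 Concluding Remarks

The worst-case error of deterministic reservoir sampling has three regimes, up to logarithmic factors.

| Number of items | Optimal reservoir error |
|---|---|
| $m\le s^{2/5}$ | $m/s$ |
| $s^{2/5}\le m\le s$ | $m^{1/6}/s^{2/3}$ |
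| $m\ge s$ | $1/\sqrt s$ |

In the first two regimes, a sampler that can store $m$ more transactions achieves $O(\sqrt m/s)$. Slightly fewer spare slots, by a logarithmic factor, leave the rates in the table unchanged.

Two questions remain. First, for transactions of length at most $T$, Theorem 10 with $m=T$ shows that the bound $T^{1/6}s^{-2/3}$ is tight up to logarithmic factors when $s^{2/5}\le T\le s$. We have not determined the optimum for shorter transactions over many items. Second, Calibrated-DRS solves convex programs at every step, and we have not tested it experimentally. It would be useful to obtain the same guarantee at a cost per transaction closer to that of DRS.
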